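# Critical Pruning Ratios and the Order of Pruning and Personalization in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning (FL) with partial model pruning and personalization keeps one part of the model on each device and prunes the global part to meet a latency threshold. In the scheme of Liu, Ratnarajah, Sellathurai, and Eldar, the personalized part is fitted to the dense global part, which is pruned afterwards. We show that this order can make training diverge. Let $\rho$ be the largest fraction of devices that prune any one weight, and let $\chi$ be the condition number of the global part. For quadratic losses with $\chi\ge2$, the scheme is stable for all problems and mask sequences if and only if $\rho<4/(4+(\chi-1)^2)$. Above this ratio, its own importance rule can cause exponential divergence, however small the learning rates are. For general smooth strongly convex losses, we determine the critical ratio within a factor $(1+1/\chi)^2$. Pruning before personalization raises it to exactly $4\sqrt\chi/(1+\sqrt\chi)^2$ at no additional latency. For $\chi=10$, this is an increase from $4.7\%$ to $73\%$. The guarantees do not assume bounded weights or gradients.

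**Index Terms**—Critical pruning ratio, federated learning, partial model personalization, stability.

## I. Introduction

Federated learning (FL) trains a model on edge devices that keep their data locally [1]. The devices differ in their data and have limited computation and bandwidth. Personalization addresses the first difficulty, and pruning addresses the second.

To handle different data, the model can be split into global and personalized parts [2]–[4]. In [2], simultaneous and alternating updates of the two parts were analyzed. In [3], a suitable split was shown to remove the effect of heterogeneity in several settings. In [4], sharper convergence guarantees were obtained. However, these works update both parts on the same unpruned model.

To reduce the load on devices, submodel training was studied in [5]–[10]. In [5], each weight is averaged over the devices that hold it. In [6], a convergence bound for arbitrary masks was given in terms of the minimum number of such devices. That bound, like the one in [7], contains the norms of the iterates. In [8], random submodels were analyzed on quadratic losses. In [9] and [10], random or shuffled submodel training was treated as minimization of a masked objective, and the strongly convex results of [10] project onto a bounded domain. These analyses do not cover a personalized part that is fitted to a different model from the one being trained.

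Related conditions are known without personalization. In [11], alternation between a network and a subnetwork was analyzed through gradient alignment quantities. As discussed in [8], the analysis of random subnetworks in [12] uses a sufficient condition of order $\chi^{-2}$ on the compression variance. In [13], top-$k$ gradient compression was shown to diverge on symmetric quadratic problems.

The two techniques were combined by Liu *et al.* [14]. Each device fits its personalized part to the dense global part, prunes the global part, and trains the remaining weights. Their analysis assumes bounded pruning error and bounded gradients along the trajectory, and the resulting bound is affine in the pruning ratios.

This order creates a feedback loop. The kept weights are trained to make up for the pruned ones. Aggregation then restores the pruned weights from other devices, so their contribution is counted twice. In the next round, the personalized parts adapt to the enlarged model and raise the target for the kept weights again. We ask when this loop is stable. To our knowledge, no necessary and sufficient condition was known. Our contributions are the following.

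- We find the exact critical pruning ratio for the order used in [14] on quadratic losses. It is asymptotic to $4/\chi^2$, and so is the critical ratio for general smooth strongly convex losses. The guarantees allow adaptive masks, heterogeneous data, stochastic gradients, and any numbers of local steps.
- We show that the importance rule of [14] attains the worst case, on an open set of initial points.
- We prove that pruning first has an exact critical ratio asymptotic to $4/\sqrt\chi$. If the server also uses fixed aggregation weights, every ratio below one is stable.
- For independent random masks and quadratic losses, we show that the original order has critical ratio $1/(\chi-1)$, even with identical devices.

Our counterexamples follow [13] in using symmetry to make the all-ones direction invariant. The estimate for pruning first is of Kantorovich type, related to Gustafson's criterion for products of positive operators [15]. The case of fixed aggregation weights reflects the masked-objective view of [9], [10].

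Section II states the model and the question. Section III gives the stability conditions, and Section IV proves their sharpness. Section V contains examples, and Section VI concludes.

## II. System Model and Problem Formulation

### A. FL Architecture

There are $K\ge2$ devices, a global part $u\in\mathbb R^N$, and personalized parts $v_k\in\mathbb R^{n_k}$. With $w=(u,v_1,\dots,v_K)$, the objective is

$$\min_w\ \sum_{k=1}^K F_k(u,v_k).\tag{1}$$

In round $g$, device $k$ uses a mask $M_k^g$, a diagonal matrix whose entries are $1$ for kept weights and $0$ for pruned weights.

### B. Learning Process

*1) Personalized Part Updating:* Device $k$ obtains $v_k^{g+1}$ from $v_k^g$ by $\tau_v\ge1$ stochastic gradient steps

$$v\leftarrow v-\eta_v\nabla_vF_k(\bar u_k^g,v,\xi),\tag{2}$$

where $\xi$ denotes a mini-batch. We compare two orders:

$$\bar u_k^g=u^g\quad\text{(PerFirst)},\qquad \bar u_k^g=M_k^gu^g\quad\text{(PruneFirst)}.\tag{3}$$

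*2) Global Part Updating:* Starting from $u_k^{g,0}=M_k^gu^g$, the device obtains $u_k^{g,\tau_u}$ by $\tau_u\ge1$ steps

$$u\leftarrow u-\eta_uM_k^g\nabla_uF_k(u,v_k^{g+1},\xi).\tag{4}$$

*3) Global Part Aggregation:* The server computes

$$u^{g+1}=u^g+(\Gamma^g)^{-1}\sum_k\big(u_k^{g,\tau_u}-u_k^{g,0}\big).\tag{5}$$

*Coverage averaging* uses $\Gamma^g=\sum_kM_k^g$, so each weight is averaged over the devices that keep it. *Uniform averaging* uses $\Gamma^g=KI$. A weight kept by no device is unchanged. Results apply to both rules unless one is specified.

We say that $\Gamma$ is *fixed* if $\Gamma^g$ is the same deterministic matrix in every round. This includes uniform averaging, and coverage averaging with fixed masks.

Algorithm 1 of [14] is PerFirst with coverage averaging and the following *importance rule*. After (2), the device takes $\hat\tau_u$ unmasked trial steps from $u^g$ and keeps the weights that moved most.

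### C. Pruning Ratio and Latency

Let $\kappa\in\{1,\dots,K-1\}$ and $\rho=1-\kappa/K$. Masks are *$\rho$-admissible* if every weight is kept by at least $\kappa$ devices in every round. They may depend arbitrarily on the past. They are *balanced* if every weight is kept exactly $\kappa$ times and every device prunes a fraction $\rho$ of the weights.

In the latency model of [14], a device that prunes a fraction $\rho$ needs time

$$T=T^{\rm fix}+(1-\rho)T^{\rm G}\tag{6}$$

per round. Here $T^{\rm fix}$ covers the personalized and trial steps, and $T^{\rm G}$ covers training and uploading the dense global part. Both orders have the same latency.

### D. Problem Formulation

Fix $\tau_u$, $\tau_v$, and $\omega>0$, and put $\eta_u=\eta$, $\eta_v=\omega\eta$. Let $w^*$ solve (1), and let $\sigma^2$ bound the gradient variance. A scheme is *stable* on a problem, for a family of mask sequences, if there are $\bar\eta,c,C>0$ such that

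$$\mathbb E\|w^g-w^*\|^2\le C\big[(1-c\eta)^g\|w^0-w^*\|^2+\eta\sigma^2+\zeta^2\big]\tag{7}$$

for all $0<\eta\le\bar\eta$, all $w^0$ and $g$, and all sequences in the family. The residual is

$$\zeta^2=\sup_g\ \mathbb E\sum_k\Big(\|\nabla_uF_k(u^*,v_k^*)\|^2+\|(I-M_k^g)u^*\|^2\Big).\tag{8}$$

It measures heterogeneity and pruning error at the optimum, so it is always finite. The constants in (7) may depend on the problem, the family, and $\tau_u,\tau_v,\omega$. We seek the values of $\rho$ for which a scheme is stable on every problem with a given condition number.

## III. Stability Analysis

We use the following assumptions.

**Assumption 1.** Each $F_k$ has a Lipschitz gradient and is strongly convex in $v$, uniformly in $u$.

**Assumption 2.** For constants $0<\mu<L$, the map $\nabla_uF_k(\cdot,v)$ is $L$-Lipschitz for every $v$, and $F_k(u,v)-\frac\mu2\|u\|^2$ is jointly convex. We put $\chi=L/\mu$.

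**Assumption 3.** Conditionally on the past, every stochastic gradient is unbiased and has variance at most $\sigma^2$. For a step on a pruned model, the past includes all masks of that round.

Assumptions 1 and 2 imply that $w^*$ exists and is unique. Define

$$\rho_{\rm per}=\frac4{4+(\chi-1)^2},\qquad \rho_{\rm per}^-=\frac4{4+(\chi-1/\chi)^2},\qquad \rho_{\rm pru}=\frac{4\sqrt\chi}{(1+\sqrt\chi)^2}.\tag{9}$$

**Theorem 1:** Let Assumptions 1–3 hold. For every $\tau_u$, $\tau_v$, and $\omega$, the following schemes are stable for $\rho$-admissible masks.

(a) PerFirst, if the losses are quadratic, $\rho<\rho_{\rm per}$, and either $\chi\ge2$ or $\Gamma$ is fixed.

(b) PerFirst, if $\rho<\rho_{\rm per}^-$.

(c) PruneFirst, if $\rho<\rho_{\rm pru}$.

(d) PruneFirst for every $\rho<1$, if $\Gamma$ is fixed.

*Proof:* See the Appendix.

*Remark 1:* The two orders coincide when nothing is pruned, and also when there is no personalized part. By (d), personalization alone is always stable, and so is pruning alone with fixed masks. The next section shows that their combination need not be.

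## IV. Critical Pruning Ratios

Throughout the proofs, $\mathbf 1$ is an all-ones vector and

$$\ell=L-\mu,\qquad t=\sqrt{\frac{\rho}{1-\rho}},\qquad R=\sqrt{1+t^2}=\sqrt{K/\kappa}.\tag{10}$$

Let $m_k\in\{0,1\}^K$ be the indicator of $\{k,\dots,k+\kappa-1\}$ modulo $K$. The masks $M_k=\operatorname{diag}(m_k)$ are balanced. All counterexamples use exact gradients and losses minimized at the origin, so $\sigma=\zeta=0$.

### A. Personalization Before Pruning

**Theorem 2:** Let $\rho>\rho_{\rm per}$. There are quadratic losses satisfying Assumptions 1 and 2, with $N=K$ and $n_k=1$, such that the following holds for all $\tau_u,\tau_v\ge1$ and all $\eta_u,\eta_v\in(0,1/L]$.

(a) With the fixed masks $M_k$, PerFirst diverges exponentially from almost every initial point.

(b) If each device prunes a fraction $\rho$ by the importance rule with $\hat\tau_u=1$, there is a nonempty open cone of initial points from which the rule always selects $M_k$ and PerFirst diverges exponentially. For any other $\hat\tau_u$, this holds for all sufficiently small $\eta_u$.

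For $\rho=\rho_{\rm per}$, the construction with fixed masks has a line of fixed points, so (7) fails there too.

*Proof:* The condition $\rho\ge\rho_{\rm per}$ is equivalent to $\ell t\ge2\mu$. Put

$$\varepsilon=\frac{\min\{\ell t/2-\mu,\ \mu\}}{1+t},\qquad b=\frac{\mu+\varepsilon}{t}+\frac\varepsilon2,\qquad a=\mu+\varepsilon+b.\tag{11}$$

Then $\varepsilon+2b\le\ell$ and $bt\le2\mu$. With the orthonormal vectors $e_k=m_k/\sqrt\kappa$ and $f_k=(\mathbf 1-m_k)/\sqrt{K-\kappa}$, define

$$F_k(u,v)=\frac\mu2\|u\|^2+\frac\varepsilon2(e_k^\top u)^2+\frac b2\big((e_k+f_k)^\top u-v\big)^2.\tag{12}$$

The Hessian in $u$ has norm at most $\mu+\varepsilon+2b\le L$, and Assumptions 1 and 2 hold.

*Step 1: One round with fixed masks.* Let $\lambda=1$ for coverage averaging and $\lambda=\kappa/K$ for uniform averaging. The numbers

$$\alpha=1-(1-\eta_vb)^{\tau_v},\quad \beta=\lambda[1-(1-\eta_ua)^{\tau_u}],\quad \beta_0=\lambda[1-(1-\eta_u\mu)^{\tau_u}]$$

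lie in $(0,1]$. On the range of $M_k$, the function $F_k(\cdot,v)$ has minimizer $(b/a)v\,e_k$. Its curvature is $a$ along $e_k$ and $\mu$ orthogonally to $e_k$.

Let $W$ be the doubly stochastic matrix with rows $m_k^\top/\kappa$, and put $\nu=(v_1,\dots,v_K)/\sqrt\kappa$. One round is

$$\begin{aligned}\nu^+&=(1-\alpha)\nu+\alpha\Big[\Big(1-\frac1t\Big)Wu+\frac{\mathbf 1^\top u}{\kappa t}\mathbf 1\Big],\\ u^+&=Qu+\frac{\beta b}{a}W^\top\nu^+,\end{aligned}\tag{13}$$

where $Q=(1-\beta_0)(I-W^\top W)+(1-\beta)W^\top W$. Write $u=s\mathbf 1+u_\perp$ and $\nu=(1+t)q\mathbf 1+\nu_\perp$ with $u_\perp,\nu_\perp\perp\mathbf 1$. The pairs $(s,q)$ and $(u_\perp,\nu_\perp)$ evolve separately.

*Step 2: The mean grows.* From (13),

$$q^+=q+\alpha(s-q),\qquad s^+=s+\beta(\gamma q^+-s),\qquad \gamma=\frac{b(1+t)}a=1+\frac{\varepsilon t}{2a}.\tag{14}$$

If $\rho=\rho_{\rm per}$, then $\gamma=1$, and every point with $q=s$ and $u_\perp=\nu_\perp=0$ is fixed.

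Otherwise $\gamma>1$. The cone $0<q\le s\le\gamma q$ is invariant, since on it $q\le q^+\le s\le s^+\le\gamma q^+$. On this cone, $\Lambda=\alpha s+\beta\gamma(1-\alpha)q$ satisfies $\Lambda\le(\alpha+\beta\gamma)s$ and

$$\Lambda^+-\Lambda=\alpha\beta(\gamma-1)s\ge\frac{\alpha\beta(\gamma-1)}{\alpha+\beta\gamma}\Lambda .$$

Hence $\Lambda$ and $s$ grow exponentially. The linear map (13) therefore has an eigenvalue of modulus greater than one. All initial points outside a proper subspace diverge exponentially, which proves (a).

*Step 3: The other components stay bounded.* Since $W$ is doubly stochastic, $\|W\|\le1$. On $\mathbf 1^\perp$, it also equals $-t^2$ times the doubly stochastic matrix $(\mathbf 1\mathbf 1^\top-\kappa W)/(K-\kappa)$. Thus $W$ and $W^\top$ have norm at most $\delta=\min\{1,t^2\}$ there.

The function $1-(1-x)^{\tau_u}$ is increasing and concave on $[0,1]$. This gives $\|Q\|\le1-\beta_0$ and $\beta/a\le\beta_0/\mu$. Moreover, $bt\le2\mu$ gives

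$$\frac{b\delta^2}\mu\Big|1-\frac1t\Big|\le\frac{2\delta^2|t-1|}{t^2}\le\frac12.$$

Put $Z=\max\{\|u_\perp\|,\ (b\delta/\mu)\|\nu_\perp\|\}$. The first line of (13) gives $(b\delta/\mu)\|\nu_\perp^+\|\le Z$. The second gives $\|u_\perp^+\|\le(1-\beta_0)Z+\beta_0Z$. Hence $Z^+\le Z$.

*Step 4: The importance rule selects these masks.* Let $(s,q)$ lie in the cone, and suppose first that $Z=0$. The entries of $\nabla_uF_k(u,v_k^+)$ are $(\mu+\varepsilon)s+p$ on the support of $m_k$ and $\mu s+p/t$ elsewhere, where $p=b(1+t)(s-q^+)$. Since $s/\gamma\le q^+\le s$,

$$0\le p\le a(\gamma-1)s=\varepsilon ts/2.$$

All entries are positive, and those on the support of $m_k$ exceed the others by at least $\varepsilon s/2$.

For general $Z$, each entry changes by $O(Z)$. The trial displacement divided by $-\eta_u\hat\tau_u$ differs from this gradient by $O(\eta_u(\hat\tau_u-1)(s+Z))$. The implied constants depend only on the losses. Thus the rule selects $M_k$ whenever $Z/s$ and $\eta_u(\hat\tau_u-1)$ are below some $c_0>0$.

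By Steps 2 and 3, $Z/s$ does not increase. Induction over the rounds proves (b) on the open cone $\{0<q<s<\gamma q,\ Z<c_0s\}$. ∎

*Remark 2:* Theorems 1(a) and 2 give the necessary and sufficient condition in the abstract. For general losses, the critical ratio lies in $[\rho_{\rm per}^-,\rho_{\rm per}]$, and $\rho_{\rm per}/\rho_{\rm per}^-\le(1+1/\chi)^2$. Theorem 2 does not contradict [14, Theorem 1]. It shows that the algorithm itself can violate the boundedness assumptions of that theorem.

*Remark 3:* For devices with equal hardware and channels, the allocation in [14] gives equal bandwidths and the smallest pruning ratio that meets the latency threshold $T_{\rm th}$. By (6), this ratio exceeds $\rho_{\rm per}$ once $T_{\rm th}<T^{\rm fix}+(1-\rho_{\rm per})T^{\rm G}$. Up to rounding, PerFirst can therefore save only a fraction $\rho_{\rm per}$ of $T^{\rm G}$ with a worst-case guarantee.

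### B. Pruning Before Personalization

**Theorem 3:** Let $\rho>\rho_{\rm pru}$. There are quadratic losses satisfying Assumptions 1 and 2, and $\rho$-admissible masks of period two, with the following property. For every $\tau_u$ and all sufficiently small $\eta_u$, PruneFirst with coverage averaging diverges exponentially from almost every initial point.

*Proof:* Take $N=2K$ and define

$$x_k^1=(\mathbf 1,m_k),\quad y_k^1=(\mathbf 1/R,\,Rm_k),\qquad x_k^2=(m_k,\mathbf 1),\quad y_k^2=(Rm_k,\,\mathbf 1/R).$$

Device $k$ alternates between the masks $M_k^i=\operatorname{diag}(x_k^i)$, $i=1,2$.

Both $\langle x_k^i,x_k^j\rangle$ and $\langle y_k^i,y_k^j\rangle$ equal $K+\kappa$ for $i=j$ and $2\kappa$ otherwise. Also $\langle x_k^1,y_k^2\rangle=\langle x_k^2,y_k^1\rangle$. Hence $x_k^i-y_k^i\perp x_k^j+y_k^j$ for all $i,j$. The orthogonal projector $P_k$ onto the span of the two differences therefore satisfies $P_kx_k^i=(x_k^i-y_k^i)/2$.

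Set $A_k=\mu I+\ell P_k$ and $F_k(u,v)=\frac12u^\top A_ku+\frac12v^2$. Two rounds multiply $u$ by

$$I-\eta_u\tau_u(T_1+T_2)+O(\eta_u^2),\qquad T_i=\Big(\sum_kM_k^i\Big)^{-1}\sum_kM_k^iA_kM_k^i.$$

Since $M_k^iA_kx_k^i=\mu x_k^i+\frac\ell2(x_k^i-y_k^i)$,

$$(T_1+T_2)\mathbf 1=2\Big[\mu-\frac\ell4\Big(R+\frac1R-2\Big)\Big]\mathbf 1.\tag{15}$$

The bracket decreases in $R\ge1$ and vanishes at $R=(\sqrt\chi+1)/(\sqrt\chi-1)$, that is, at $\rho=\rho_{\rm pru}$. It is therefore negative here. By continuity of eigenvalues, the two-round map has spectral radius greater than one for small $\eta_u$. ∎

*Remark 4:* The personalized part plays no role in this example. With Theorem 1(c), this shows that personalization after pruning does not lower the critical ratio at all. To obtain PruneFirst from [14], a device takes its trial steps with the old $v_k^g$ and applies the mask before (2).

### C. Random Masks

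The instability also occurs with identical data and masks that ignore the model.

**Theorem 4:** Let the losses be quadratic and let Assumptions 1–3 hold. Suppose that each device prunes each weight with probability $\rho\in(0,1)$, independently of all other such choices and of the past.

(a) PerFirst is stable if $\rho<1/(\chi-1)$.

(b) If $\rho>1/(\chi-1)$, there is a problem with identical losses on which $\|\mathbb Ew^g\|$ grows exponentially under PerFirst, for all sufficiently small $\eta$ and almost every $w^0$.

(c) PruneFirst is stable for every $\rho<1$.

*Proof:* See the Appendix.

## V. Numerical Examples

Table I evaluates the formulas above. These are worst-case values, and a particular problem may tolerate more pruning.

**Table I. Pruning ratios below which stability is guaranteed**

| Order, masks, losses | $\chi=2$ | $\chi=3$ | $\chi=10$ | $\chi=100$ |
|---|---|---|---|---|
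| PerFirst, arbitrary, quadratic (sharp) | 80% | 50% | 4.7% | 0.041% |
| PerFirst, arbitrary, general | 64% | 36% | 3.9% | 0.040% |
| PerFirst, random, quadratic (sharp) | 100% | 50% | 11.1% | 1.0% |
| PruneFirst with coverage averaging, arbitrary, general (sharp) | 97.1% | 92.8% | 73.0% | 33.1% |

### A. Two Devices

For $K=2$, $\kappa=1$, $\mu=4$, and $L=20$, the losses (12) are

$$F_k(u,v)=2\|u\|^2+u_k^2+\tfrac72(u_1+u_2-v)^2,$$

where $u_k$ is the $k$th coordinate. Let (2) and (4) run to convergence from $u=(s,s)$, $s>0$, with coverage averaging. PerFirst gives $v_k=2s$. The gradient is then $6s$ in coordinate $k$ and $4s$ in the other, so device $k$ keeps weight $k$. Training that weight gives $14s/13$. With the same masks, PruneFirst gives $v_k=s$ and the new weight $7s/13$.

### B. A Two-Layer Network

The same feedback appears without convexity. Let $F_k(u,v)=\frac12(v\,\mathbf 1^\top u-1)^2$, which has a personalized input gain and a shared output layer. Use exact personalization, $\tau_u=1$, coverage averaging, and any balanced masks. Start from a vector $u^0$ with positive entries.

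Put $s=\mathbf 1^\top u$ and $s_k=\mathbf 1^\top M_ku$, so that $\sum_ks_k=\kappa s$. PerFirst gives $v_k=1/s$ and

$$s^+=s+\frac{\eta_u(1-\rho)N}{\kappa s}\sum_k\Big(1-\frac{s_k}s\Big)=s+\frac{\eta_uN\rho}s.$$

Thus $(s^g)^2\ge(s^0)^2+2\eta_uN\rho g$, and the weights are unbounded for every $\rho>0$. PruneFirst gives $v_k=1/s_k$ and leaves $u$ unchanged.

## VI. Conclusions

Fitting the personalized part to the dense model and then training a pruned model creates a feedback loop with critical pruning ratio asymptotic to $4/\chi^2$. Smaller learning rates do not remove the instability. Reversing the two operations raises the critical ratio to $4\sqrt\chi/(1+\sqrt\chi)^2$, and fixed aggregation weights then remove the restriction.

For PerFirst, we only locate the critical ratio in $[\rho_{\rm per}^-,\rho_{\rm per}]$ when the losses are not quadratic, or when $\chi<2$ and $\Gamma$ varies. We have not treated the boundary ratios in Theorems 3 and 4 or optimized the constants in (7). The size of the effect in deep networks remains to be measured.

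## Appendix

We first center the problem. Let

$$\tilde F_k(u,v)=F_k(u^*+u,v_k^*+v)-F_k(u^*,v_k^*)-\langle\nabla_uF_k(u^*,v_k^*),u\rangle.$$

These functions satisfy Assumptions 1 and 2. Their values and gradients vanish at the origin, because $\nabla_vF_k(u^*,v_k^*)=0$.

From now on, $w=(u,v_1,\dots,v_K)$ denotes the error $w^g-w^*$, and we omit the round index. Given a constant positive diagonal matrix $\Omega$ and a constant $\theta>0$, put

$$x_k=M_ku,\qquad z_k=u-x_k,\qquad y_k=M_k\Gamma^{-1}\Omega u,\tag{16}$$

$$\Delta=\sum_k\Big[\langle y_k,\nabla_u\tilde F_k(x_k,v_k)\rangle+\theta\langle v_k,\nabla_v\tilde F_k(\bar u_k,v_k)\rangle\Big].\tag{17}$$

Here $\bar u_k=u$ for PerFirst and $\bar u_k=x_k$ for PruneFirst. Zero diagonal entries of $\Gamma$ are inverted as zero.

**Lemma 1:** Suppose that $\mathbb E\Delta\ge\gamma_0\mathbb E\|u\|^2$ in every round, with the same $\gamma_0>0$ for all runs and all mask sequences in a family. Then the scheme is stable for that family.

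*Proof:* Constants below do not depend on $\eta\le1$, the masks, or $w$. Strong convexity in $v$ and Lipschitz continuity give

$$\Delta\ge2c_1\sum_k\|v_k\|^2-C\|u\|\|w\|\ge c_1\sum_k\|v_k\|^2-C_1\|u\|^2$$

for some $c_1>0$. Take a convex combination of this bound and the hypothesis, with a small weight on this bound. It gives $\mathbb E\Delta\ge2c\,\mathbb E\|w\|_*^2$ for some $c>0$, where

$$\|w\|_*^2=\frac{u^\top\Omega u}{\tau_u}+\frac\theta{\omega\tau_v}\sum_k\|v_k\|^2.$$

Define a vector $d$ by

$$d_u=\tau_u\Gamma^{-1}\sum_kM_k\nabla_u\tilde F_k(x_k,v_k),\qquad d_{v_k}=\omega\tau_v\nabla_v\tilde F_k(\bar u_k,v_k).$$

Then $\langle w,d\rangle_*=\Delta$ and $\|d\|_*\le C\|w\|_*$.

We compare $d$ with the actual update. Since $M_ku^g-u^*=x_k-(I-M_k)u^*$, the gradients $\nabla_uF_k(M_ku^g,v_k^g)$ and $\nabla_vF_k(\bar u_k^g,v_k^g)$ differ from those in $d$ by at most $C\zeta^2$ in mean square. By Lipschitz continuity and induction over the $\tau_v+\tau_u$ local steps, every local iterate has mean-square displacement at most $C\eta^2(\mathbb E\|w\|_*^2+\zeta^2+\sigma^2)$ from its starting value. Therefore

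$$w^+=w-\eta(d+n+e),\qquad \mathbb E\|e\|_*^2\le C\big(\zeta^2+\eta^2\mathbb E\|w\|_*^2+\eta^2\sigma^2\big),\tag{18}$$

where $n$ collects the sampling errors. Each sampling error has a bounded coefficient that is known before the sample is drawn. Hence $\mathbb E\langle w,n\rangle_*=0$ and $\mathbb E\|n\|_*^2\le C\sigma^2$.

Expanding (18) and using $2|\langle w,e\rangle_*|\le2c\|w\|_*^2+\|e\|_*^2/(2c)$ gives

$$\mathbb E\|w^+\|_*^2\le(1-2c\eta+C\eta^2)\mathbb E\|w\|_*^2+C\eta(\zeta^2+\eta\sigma^2).$$

For small $\eta$, the first factor lies in $(0,1-c\eta]$. Iterating gives (7). ∎

**Lemma 2:** Let $F$ satisfy Assumptions 1 and 2, with $F(0)=0$ and $\nabla F(0)=0$. For all vectors $x,y,z,v$ and all $\theta,t>0$,

$$\langle y,\nabla_uF(x,v)\rangle+\theta\langle v,\nabla_vF(\bar u,v)\rangle\ge\mu\langle x,y\rangle-\frac\ell4J\tag{19}$$

in each of the following cases.

(i) $\bar u=x$ and $J=\|y-\theta x\|^2/\theta$.

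(ii) $\bar u=x+z$ and $J=\|y-\theta\bar u\|^2/\theta+\|ty+z\|^2/t$.

(iii) $\bar u=x+z$, $F$ is quadratic, $\theta=1/(1+t)$, and $J=\|y-x\|^2+\|ty+z\|^2/t$.

*Proof:* Let $h=F-\frac\mu2\|u\|^2$, which is jointly convex and $\ell$-smooth in $u$. We must show that

$$X:=\langle y,\nabla_uh(x,v)\rangle+\theta\langle v,\nabla_vh(\bar u,v)\rangle\ge-\ell J/4.$$

We use a partial form of the standard cocoercivity inequality. For any points $a,a'$,

$$\langle\nabla h(a)-\nabla h(a'),a-a'\rangle\ge\|\nabla_uh(a)-\nabla_uh(a')\|^2/\ell.\tag{20}$$

Indeed, $h$ minus its tangent plane at $a'$ is nonnegative. A gradient step of size $1/\ell$ in $u$ from $a$ lowers this function by at least half the right side of (20), so its value at $a$ is at least that much. Adding the same inequality with $a$ and $a'$ exchanged gives (20).

Put $p=\nabla_uh(\bar u,v)$. Applying (20) to $(\bar u,v)$ and the origin gives

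$$\langle y,p\rangle+\theta\langle v,\nabla_vh(\bar u,v)\rangle\ge\langle y-\theta\bar u,p\rangle+\frac\theta\ell\|p\|^2\ge-\frac\ell{4\theta}\|y-\theta\bar u\|^2.\tag{21}$$

This proves (i).

For (ii), put $q=p-\nabla_uh(x,v)$. By (20), $\langle q,z\rangle\ge\|q\|^2/\ell$, so

$$\langle y,q\rangle\le\frac1t\Big(\langle ty+z,q\rangle-\frac{\|q\|^2}\ell\Big)\le\frac\ell{4t}\|ty+z\|^2.$$

Subtracting this from (21) proves (ii).

For (iii), complete the square in $v$:

$$h(u,v)=\tfrac12u^\top Pu+\tfrac12\|Gv-Bu\|^2.$$

Here $G$ is invertible, $P\succeq0$, and $P+B^\top B\preceq\ell I$. With $e=Gv-B\bar u$,

$$\begin{aligned}X&=y^\top Px-\langle By,Bz\rangle-\langle B(y-\theta\bar u),e\rangle+\theta\|e\|^2\\ &\ge-\tfrac14(y-x)^\top P(y-x)-\langle By,Bz\rangle-\frac{\|B(y-\theta\bar u)\|^2}{4\theta}.\end{aligned}$$

The choice of $\theta$ gives $y-\theta\bar u=\theta[(ty-z)+(y-x)]$. By Cauchy–Schwarz,

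$$\frac{\|B(y-\theta\bar u)\|^2}{4\theta}\le\frac{\|B(ty-z)\|^2}{4t}+\frac{\|B(y-x)\|^2}4.$$

Since $4t\langle By,Bz\rangle+\|B(ty-z)\|^2=\|B(ty+z)\|^2$, we obtain

$$X\ge-\tfrac14(y-x)^\top(P+B^\top B)(y-x)-\frac{\|B(ty+z)\|^2}{4t}\ge-\frac\ell4J.\qquad∎$$

**Proof of Theorem 1:** Apply Lemma 2 to each term of (17), with $t$ from (10), and sum coordinate by coordinate. Suppose that weight $j$ is kept by $\kappa_j=\kappa r$ devices, where $1\le r\le R^2$.

*Coverage averaging.* Take $\Omega=\kappa I$. The $j$th entries of $(x_k,y_k,z_k)$ are $(u_j,u_j/r,0)$ on $\kappa r$ devices and $(0,0,u_j)$ on the other $\kappa(R^2-r)$ devices. Coordinate $j$ thus contributes $\kappa u_j^2[\mu-\ell\psi(r)/4]$ to the lower bound on $\Delta$. In the three cases of Lemma 2,

$$\begin{aligned}\psi_{\rm i}(r)&=\frac1{\theta r}-2+\theta r,\\ \psi_{\rm ii}(r)&=\frac1{\theta r}-2+\theta R^2+\frac tr+\frac{R^2-r}t,\\ \psi_{\rm iii}(r)&=\frac{(r-1)^2}r+\frac tr+\frac{R^2-r}t.\end{aligned}\tag{22}$$

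By Lemma 1, it suffices to show that $\psi<4/(\chi-1)$ on $[1,R^2]$.

For (a), $\rho<\rho_{\rm per}$ means $t<2/(\chi-1)$. If $\chi\ge2$, then $t<2$, and

$$\psi_{\rm iii}(1)=2t,\qquad \psi_{\rm iii}(R^2)=\frac{t^4+t}{1+t^2}\le2t.$$

Since $\psi_{\rm iii}$ is convex, its maximum is $2t<4/(\chi-1)$.

For (b), take $\theta=1/R$. The function $\psi_{\rm ii}$ is decreasing, and $\psi_{\rm ii}(1)=2(R+t-1)$. The required inequality is $R+t<(\chi+1)/(\chi-1)$. Since $(R+t)(R-t)=1$, this is equivalent to $t<2/(\chi-1/\chi)$, that is, to $\rho<\rho_{\rm per}^-$.

For (c), take $\theta=1/R$. Then $\theta r\in[1/R,R]$, so $\psi_{\rm i}\le R+1/R-2$. As noted after (15), this is below $4/(\chi-1)$ exactly when $\rho<\rho_{\rm pru}$.

*Fixed $\Gamma$.* Take $\Omega=\Gamma$, so that $y_k=x_k$. At most $t^2\kappa_j$ devices prune weight $j$. Hence coordinate $j$ contributes at least $\kappa_ju_j^2[\mu-\ell\psi(1)/4]$. The values of $\psi(1)$ above prove (a) for every $\chi$, and also (b). In case (i), the choice $\theta=1$ gives $\psi_{\rm i}(1)=0$. This proves (d), and hence (c) for uniform averaging. ∎

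**Proof of Theorem 4:** Take $\Omega=I$ and condition on $w$. Let $A_k$ be the Hessian of $F_k$ in $u$, and let $A_k^\circ$ be its off-diagonal part. Since $A_k\preceq LI$ and its diagonal entries are at least $\mu$, we have $A_k^\circ\preceq\ell I$.

By symmetry, $\pi=\mathbb E(M_k\Gamma^{-1})_{jj}>0$ does not depend on $k$ or $j$. Masks of different weights are independent, and $M_k^2=M_k$. Therefore

$$\mathbb E[M_k\Gamma^{-1}A_kM_k]=\pi(A_k-\rho A_k^\circ),\qquad \mathbb E[M_kA_kM_k]=(1-\rho)(A_k-\rho A_k^\circ).\tag{23}$$

Define a symmetric matrix $H$ by

$$w^\top Hw=\sum_k\big[2\tilde F_k(u,v_k)-\rho\,u^\top A_k^\circ u\big].$$

For PerFirst with $\theta=\pi$, (23) and $\mathbb Ey_k=\pi u$ give $\mathbb E\Delta=\pi w^\top Hw$. Since $2\tilde F_k\ge\mu\|u\|^2$, this is at least $\pi K(\mu-\rho\ell)\|u\|^2$. Lemma 1 proves (a).

For PruneFirst with $\theta=\pi/(1-\rho)$, the same identities and $\mathbb Ex_k=(1-\rho)u$ give

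$$\mathbb E\Delta=2\theta\sum_k\mathbb E\tilde F_k(x_k,v_k)\ge\pi K\mu\|u\|^2.$$

This proves (c).

For (b), use exact gradients and the common loss

$$F_k(u,v)=\frac\mu2\|u\|^2+\frac\ell2\Big(\frac{\mathbf 1^\top u}{\sqrt N}-v\Big)^2.$$

At $u=\mathbf 1/\sqrt N$ and $v_k=1$, we have $w^\top Hw=K[\mu-\rho\ell(1-1/N)]$, which is negative for large $N$. The rounds are independent, identically distributed linear maps. By (23),

$$\mathbb Ew^{g+1}=\big(I-\eta SH+O(\eta^2)\big)\mathbb Ew^g,\qquad S=\operatorname{diag}(\pi\tau_uI_N,\ \omega\tau_vI_K),$$

with the same matrix in every round. Now $SH$ is similar to $S^{1/2}HS^{1/2}$, so it has a negative eigenvalue. For all sufficiently small $\eta$, the mean map therefore has spectral radius greater than one. ∎
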